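\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Loss of controllability in the hierarchic control of coupled fourth order parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stackelberg-Nash control of two coupled fourth order parabolic equations when the followers' controls are penalized with the weight $\exp(Kt^{-\beta}(T-t)^{-1/2})$. Li and Zhang proved null controllability for $\beta=1/2$, large $K$ and large penalization parameters, under a geometric condition and a sign condition on the coupling. We show that for $\beta<1/3$, and in particular for unweighted costs, the followers can destroy even approximate controllability. For any prescribed penalization parameters, we construct $C^k$ coefficients, depending on them, for which this happens although both conditions hold and the targets are zero. The exponent $1/3$ is sharp. For $\beta>1/3$ and large $K$, the sign condition alone gives null controllability for all penalization parameters and all observation domains, with a suitably chosen equilibrium when these domains differ. The case $\beta=1/3$ is left open.
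\end{abstract}

\section{Introduction and main results}

Fix $T>0$, $N\ge2$ and a bounded connected open set $\Omega\subset\mathbb R^N$ with smooth boundary. We write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $e_1=(1,0)^{\top}$. Let $\omega$, $\omega_i$ and $O_{i,d}$ be nonempty open subsets of $\Omega$ with $\omega\cap\omega_i=\emptyset$. The index $i$ always takes the values $1,2$.

The state $y=(y_1,y_2)^\top$ solves
\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t+\Delta^2y+Ay=(g\chi_\omega+h_1\chi_{\omega_1}+h_2\chi_{\omega_2})e_1&\mbox{in }Q,\\[1mm]
y=\Delta y=0&\mbox{on }\Sigma,\\[1mm]
y(0)=y^0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
where $A=(a_{jl})\in L^\infty(Q)^{2\times2}$ and $y^0\in L^2(\Omega)^2$. The leader chooses $g\in L^2(\omega\times(0,T))$ and wants $y(T)=0$. The $i$-th follower chooses $h_i$ and pays
\begin{equation}\label{cost}
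J_i(g;h_1,h_2)=\frac{\alpha_i}2\int_{O_{i,d}\times(0,T)}|y-y_d^i|^2dxdt+\frac{\mu_i}2\int_{\omega_i\times(0,T)}\rho^2|h_i|^2dxdt.
\end{equation}
Here $\alpha_i,\mu_i>0$, the targets $y^i_d$ belong to $L^2(O_{i,d}\times(0,T))^2$, and
\begin{equation}\label{rho}
\rho(t)=\exp\Big(\frac{K}{t^{\beta}(T-t)^{1/2}}\Big),\qquad K\ge0,\quad\beta\ge0.
\end{equation}
We call $h_i$ admissible if $\rho h_i\in H_i:=L^2(\omega_i\times(0,T))$.

\begin{definition}
An admissible pair $(h_1,h_2)$ is a Nash equilibrium associated with $g$ if $h_1$ minimizes $J_1(g;\cdot,h_2)$ and $h_2$ minimizes $J_2(g;h_1,\cdot)$.
\end{definition}

If $O_{1,d}=O_{2,d}$, there is exactly one equilibrium for each $g$, whatever $\mu_1,\mu_2$ are (Proposition \ref{nash}). The usual hypothesis on the coupling is that, for some nonempty open set $\omega_0\subset\omega$,
\begin{equation}\label{sign}
a_{21}\ge a_0>0\ \mbox{ in }\omega_0\times(0,T)\qquad\mbox{or}\qquad-a_{21}\ge a_0>0\ \mbox{ in }\omega_0\times(0,T).
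\end{equation}
It makes (\ref{state}) null controllable when the followers are absent.

Li and Zhang \cite[Theorem 1.1]{LZ} use the weight (\ref{rho}) with $\beta=1/2$ and $K$ large. They prove that the leader can reach $y(T)=0$ if $O_{1,d}=O_{2,d}=O_d$, if (\ref{sign}) holds with $\omega_0=O_d\cap\omega\ne\emptyset$, and if $\mu_1,\mu_2$ are large. We ask whether the last hypothesis is needed. The answer depends on the singularity of $\rho$ at the \emph{initial} time. Our first result is a counterexample.

\begin{theorem}\label{t1}
Assume that $0\le\beta<1/3$, $K\ge0$, $O_{1,d}=O_{2,d}=\Omega$ and $y_d^1=y_d^2=0$. Let $\alpha_i,\mu_i>0$ and $k\in\mathbb N$ be arbitrary. For every sufficiently large $M$ there are $b_1,b_2\in C^k(\overline Q)$, supported in $\omega_1\times[0,T/2]$ and tending to $0$ in $C^k(\overline Q)$ as $M\to\infty$, such that the matrix
\begin{equation}\label{A}
A=\begin{pmatrix}-M-t/2+b_1&0\\1+b_2&-M-t/2\end{pmatrix}
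\end{equation}
has the following property. There are nonzero functions $\zeta^T\in L^2(\Omega)$ and $\zeta^0\in L^2(\Omega)^2$ such that, for every $y^0$ and every $g$, the state associated with $g$ and its Nash equilibrium satisfies
\begin{equation}\label{cons}
\int_\Omega y_2(x,T)\zeta^T dx=\int_\Omega y^0\cdot\zeta^0dx.
\end{equation}
In particular, the leader has neither null nor approximate controllability, although $a_{21}\ge1/2$ in $Q$.
\end{theorem}

The leader's region may be as large as $\Omega\setminus\overline{\omega_1\cup\omega_2}$, and the followers' regions may be arbitrarily small. Our second result shows that the exponent $1/3$ cannot be increased.

\begin{theorem}\label{t2}
Assume that $\beta>1/3$ and that (\ref{sign}) holds. There is $K_0=K_0(\Omega,\omega_0)>0$ such that the following is true if $K\ge K_0T^\beta$. For all $\alpha_i,\mu_i>0$, all sets $O_{i,d}$, all targets $y^i_d$ and all $y^0\in L^2(\Omega)^2$, there are a control $g$ and an associated Nash equilibrium for which $y(T)=0$. If $O_{1,d}=O_{2,d}$, the equilibrium is unique, and there is a unique such $g$ of minimal $L^2$ norm.
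\end{theorem}

Thus the theorem of \cite{LZ} holds for all $\mu_i>0$ and without the condition $O_d\cap\omega\neq\emptyset$. In this stronger form it survives when the initial exponent $1/2$ is lowered to any $\beta>1/3$, and it is false for every $\beta<1/3$. We do not decide the case $\beta=1/3$. Note that the coefficients in Theorem \ref{t1} are chosen after $\mu_1,\mu_2$. For large $K$ this order is unavoidable (Remark \ref{large}).

Hierarchic control goes back to Lions \cite{Lions}. Stackelberg-Nash exact controllability was established for the heat equation in \cite{AFS,AFGS} and for a single fourth order equation in \cite{YL}. In the scalar case, with a common observation domain meeting $\omega$, the equation for the observed adjoint variable determines the other adjoint variable in $O_d\cap\omega$. For systems it determines only one combination of the unobserved variables. Hern\'andez-Santamar\'{\i}a, de Teresa and Poznyak first treated second order systems with unweighted costs \cite{HTP}. They later found an error in the proof of their Carleman inequality and repaired it by modifying the followers' functionals \cite{HTP2}. Singular weights in these functionals are also used in \cite{LZ} and, for stochastic systems, in \cite{EO}, each time with large $\mu_i$. We know of no earlier example in which controllability fails under (\ref{sign}) with zero targets and a common observation domain containing $\omega$. The nearest negative result seems to be that of Duprez and Lissy \cite{DL}, where a specially built potential destroys the approximate controllability of a system with first order coupling and no followers.

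Several tools in our construction are borrowed. Absorbing the error of an approximate solution into the coefficients is the method of Pli\'s \cite{Plis} and Meshkov \cite{Mesh}. We carry it out by algebraic solvability, in the spirit of Coron and Lissy \cite{CL}. The weighted inequality of Lemma \ref{davies} and the complex direction $e^{\mathrm i\pi/3}$ come from the theory of sharp higher order heat kernel bounds \cite{BD}.

Section 2 treats the Nash equilibrium. Section 3 reduces the two theorems to statements about the adjoint system. In Section 4 we construct an unobservable adjoint solution for $\beta<1/3$. Section 5 contains a local Carleman estimate, which excludes such solutions for $\beta>1/3$. The observability inequality follows in Section 6.

\section{Nash equilibrium}

All equations posed in $Q$ carry the boundary conditions of (\ref{state}). For $\hat v_i\in H_i$, let $\gamma^i=\gamma^i[\hat v_i]$ solve
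\begin{equation}\label{gam}
\gamma^i_t+\Delta^2\gamma^i+A\gamma^i=\rho^{-1}\hat v_i\chi_{\omega_i}e_1\ \mbox{ in }Q,\qquad\gamma^i(0)=0.
\end{equation}

\begin{proposition}\label{nash}
Let $v_i\in H_i$. The pair $h_i=\rho^{-1}v_i$ is a Nash equilibrium if and only if
\begin{equation}\label{EL}
\mu_i(v_i,\hat v_i)_{H_i}+\alpha_i\int_{O_{i,d}\times(0,T)}(y-y^i_d)\cdot\gamma^i[\hat v_i]\,dxdt=0,\qquad\forall\hat v_i\in H_i,\ i=1,2.
\end{equation}
If $O_{1,d}=O_{2,d}$, then for all $\alpha_i,\mu_i>0$ there is exactly one equilibrium, and it is a continuous affine function of $g$.
\end{proposition}

\begin{proof}
The functional $J_i$ is convex and quadratic in $v_i$, and (\ref{EL}) is its Euler equation. Suppose that $O_{1,d}=O_{2,d}=O_d$. Dividing (\ref{EL}) by $\alpha_i$ and summing, we obtain an equivalent variational problem on $H_1\times H_2$ with the bilinear form
\[
\sum_i\frac{\mu_i}{\alpha_i}(v_i,\hat v_i)_{H_i}+\int_{O_d\times(0,T)}(\gamma^1[v_1]+\gamma^2[v_2])\cdot(\gamma^1[\hat v_1]+\gamma^2[\hat v_2])\,dxdt.
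\]
This form is bounded and coercive, so the Lax-Milgram theorem applies.
\end{proof}

\section{Reduction of the controllability problems}

Given $\psi^T\in L^2(\Omega)^2$ and $\hat v_i\in H_i$, define $\gamma^i$ by (\ref{gam}) and then $\psi$ by
\begin{equation}\label{psi}
-\psi_t+\Delta^2\psi+A^\top\psi=\sum_i\alpha_i\gamma^i\chi_{O_{i,d}}\ \mbox{ in }Q,\qquad\psi(T)=\psi^T.
\end{equation}
If $y$ solves (\ref{state}) with $h_i=\rho^{-1}v_i$, integration by parts gives
\begin{multline}\label{dual}
\int_\Omega y(T)\cdot\psi^Tdx+\sum_i\Big[\mu_i(v_i,\hat v_i)_{H_i}+\alpha_i\int_{O_{i,d}\times(0,T)}y\cdot\gamma^idxdt\Big]\\
=\int_\Omega y^0\cdot\psi(0)dx+\int_{\omega\times(0,T)}g\psi_1dxdt+\sum_i(v_i,\mu_i\hat v_i+\rho^{-1}\psi_1)_{H_i}.
\end{multline}
By the \emph{adjoint system} we mean (\ref{gam}) and the equation in (\ref{psi}), closed by the relations $\hat v_i=-\mu_i^{-1}\rho^{-1}\psi_1$ in $\omega_i\times(0,T)$. We allow solutions which are continuous with values in $L^2(\Omega)$ only on $[0,T)$. By parabolic regularity they belong to $L^2(0,T';H^4)\cap H^1(0,T';L^2)$ for every $T'<T$. The next lemma is classical (cf. \cite{AN}).

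\begin{lemma}\label{cauchy}
A solution of the adjoint system with $\psi(0)=0$ vanishes identically.
\end{lemma}

\begin{proof}
The function $X=(\psi,\gamma^1,\gamma^2)$ satisfies $X(0)=0$ and $\|X'+\mathcal HX\|\le C\|X\|$, where $\mathcal H=\operatorname{diag}(-\Delta^2,\Delta^2,\Delta^2)$ is self-adjoint. Let $\chi(t)$ be smooth, equal to $1$ on $[0,T']$ and to $0$ near $T$, and put $V=e^{s(T-t)^2}\chi X$. Expanding the square, we find
\[
2s\int_0^T\|V\|^2dt\le\int_0^T\|V'+(\mathcal H+2s(T-t))V\|^2dt\le C\int_0^T\|V\|^2dt+C_Xe^{2s(T-T')^2}.
\]
Letting $s\to\infty$ gives $X=0$ on $[0,T']$.
\end{proof}

The main results rest on the following two propositions.

\begin{proposition}\label{pneg}
Under the assumptions of Theorem \ref{t1}, there are $b_1,b_2$ with the stated regularity, support and size such that the adjoint system with the matrix (\ref{A}) has a solution, continuous on $[0,T]$, with
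\[
\psi_1=0\ \mbox{ outside }\omega_1\times[0,T/2],\qquad\psi_2(T)\neq0.
\]
\end{proposition}

\begin{proposition}\label{pobs}
Under the assumptions of Theorem \ref{t2}, there is $C>0$ such that, for all $\psi^T,\hat v_1,\hat v_2$, the solution of (\ref{gam}), (\ref{psi}) satisfies
\begin{equation}\label{obs}
\|\psi(0)\|_{L^2(\Omega)}+\sum_i\|\hat v_i\|_{H_i}\le C\Big(\|\psi_1\|_{L^2(\omega\times(0,T))}+\sum_i\|\mu_i\hat v_i+\rho^{-1}\psi_1\|_{H_i}\Big).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t1}]
Insert the solution of Proposition \ref{pneg} into (\ref{dual}). The brackets vanish by (\ref{EL}), and the last two terms vanish too. This is (\ref{cons}) with $\zeta^T=\psi_2(T)$ and $\zeta^0=\psi(0)$. By Lemma \ref{cauchy}, $\zeta^0\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By (\ref{obs}) and the Hahn-Banach theorem, there are $g,v_1,v_2$ such that, for all $\psi^T,\hat v_1,\hat v_2$,
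\[
\int_{\omega\times(0,T)}g\psi_1+\sum_i(v_i,\mu_i\hat v_i+\rho^{-1}\psi_1)_{H_i}=-\int_\Omega y^0\cdot\psi(0)+\sum_i\alpha_i\int_{O_{i,d}\times(0,T)}y^i_d\cdot\gamma^i.
\]
Comparing with (\ref{dual}), we get $y(T)=0$ and (\ref{EL}). If $O_{1,d}=O_{2,d}$, the null controls form a nonempty closed affine subspace by Proposition \ref{nash}, so exactly one of them has minimal norm.
\end{proof}

\section{Construction of an unobservable solution}

In this section we prove Proposition \ref{pneg}. Choose a ball $B$ with $\overline B\subset\omega_1$ on which $\sum_i\alpha_i\mu_i^{-1}\chi_{\omega_i}$ equals a constant $m>0$. We may suppose that $B=\{|x|<R\}$. Put
\[
w=m\rho^{-2},\qquad P=\partial_t+\Delta^2-M-\tfrac t2,\qquad P^*=-\partial_t+\Delta^2-M-\tfrac t2.
\]
For $Z=(\psi,\theta)=(\psi_1,\psi_2,\theta_1,\theta_2)$ and $b=(b_1,b_2)$, define
\begin{align*}
\cL Z&=(P^*\psi_1+\psi_2-\theta_1,\ P^*\psi_2-\theta_2,\ P\theta_1+w\psi_1,\ P\theta_2+\theta_1),\\
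\cB(b)Z&=(b_1\psi_1+b_2\psi_2,\ 0,\ b_1\theta_1,\ b_2\theta_1).
\end{align*}
It suffices to solve
\begin{equation}\label{goal}
\cL Z+\cB(b)Z=0\ \mbox{ in }Q,\quad\theta(0)=0,\quad\operatorname{supp}\psi_1\subset\overline B\times[0,T/2],\quad\psi_2(T)\ne0.
\end{equation}
Indeed, if $\gamma^i$ is then defined by (\ref{gam}) with $\hat v_i=-\mu_i^{-1}\rho^{-1}\psi_1$, uniqueness gives $\theta=\alpha_1\gamma^1+\alpha_2\gamma^2$.

Our starting point is the following identity. If $Pu=0$, then $P^*u=-2u_t$ and $Pu_t=u/2$. Hence
\begin{equation}\label{J}
\cJ u:=(0,u,u,-2u_t)\quad\mbox{satisfies}\quad\cL\cJ u=0.
\end{equation}
These solutions have $\psi_1\equiv0$, but they violate the condition $\theta(0)=0$. We shall choose $u(0)$ supported in $\overline B$ and cancel $\theta(0)$ by an initial layer which decays in time while $u$ grows. The layer is then cut off, and the error is absorbed into $b$.

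\subsection{Choice of the function $u$}

Since $\beta<1/3$, we can fix $\nu_0,\nu,\delta$ and an integer $p$ with
\[
\frac{4\beta}{1+\beta}<\nu_0<\nu<1,\qquad\delta=\frac{1-\nu}3,\qquad p\ge\frac1\delta.
\]
Let $\kappa=e^{\mathrm i\pi/3}$, so that $\kappa^3=-1$. For $x\in B$ put
\[
d=1-\frac{|x|^2}{R^2},\quad S_0=d^{-p}-1,\quad u_0=e^{-\kappa S_0},\quad\Lambda=(M+d^{-4(p+1)})^{1/4},\quad\tau=\Lambda^{\nu-4}.
\]
Throughout this section $M$ is large, and the constants $C,c>0$ depend neither on $M$ nor on the point considered. The symbols $\asymp$ and $o(1)$ (as $M\to\infty$) are uniform in the same sense. We have
\begin{equation}\label{sc}
|\nabla^j\Lambda|\le C_j\Lambda d^{-j},\quad|\nabla^jS_0|\le C_j\Lambda d^{1-j},\quad M+|\nabla S_0|^4\asymp\Lambda^4,\quad\Lambda d\ge\Lambda^{\nu+2\delta}.
\end{equation}
We work in the regions
\[
D_a=\{x\in B,\ 0<t<a\tau(x)\}\quad(a\le5),\qquad D'=\{x\in B,\ \tau(x)/2<t<4\tau(x)\},
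\]
which lie in $B\times(0,T/2)$. Extend $u_0$ by zero to a function in $C_c^\infty(\Omega)$, and set
\[
U=e^{-t\Delta^2}u_0,\qquad u=e^{Mt+t^2/4}\re U.
\]
Then $u$ is smooth in $\overline Q$, $Pu=0$ and $u(T)\ne0$.

\begin{lemma}\label{davies}
If $\Phi$ is smooth and real, and $f\in H^4(\Omega)$ is real with $f=\Delta f=0$ on $\partial\Omega$, then
\[
\int_\Omega e^{2\Phi}f\Delta^2f\,dx\ge-\int_\Omega\big(8|\nabla\Phi|^4+C|\nabla^2\Phi|^2+C|\nabla\Phi||\nabla^3\Phi|\big)e^{2\Phi}f^2dx.
\]
\end{lemma}

\begin{proof}
With $v=e^\Phi f$ and $a=|\nabla\Phi|^2$, the left side equals $\|\Delta v+av\|^2-\|2\nabla\Phi\cdot\nabla v+v\Delta\Phi\|^2$. Integration by parts gives
\begin{align*}
\|\Delta v+av\|^2&=\|\Delta v+3av\|^2+\int_\Omega\big(4a|\nabla v|^2-8a^2v^2-2v^2\Delta a\big)dx,\\
\|2\nabla\Phi\cdot\nabla v+v\Delta\Phi\|^2&\le\int_\Omega\big(4a|\nabla v|^2+[(\Delta\Phi)^2-2\operatorname{div}(\Delta\Phi\nabla\Phi)]v^2\big)dx.
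\end{align*}
Subtracting proves the lemma.
\end{proof}

\begin{lemma}\label{lu}
There is a smooth positive function $W$ on $D_5$ such that
\begin{equation}\label{W}
e^{ct\Lambda^4}|u_0|\le W\le e^{Ct\Lambda^4}|u_0|,\qquad|\nabla_{x,t}\log W|\le C\Lambda^4\quad\mbox{in }D_5,
\end{equation}
\begin{equation}\label{nd}
|\nabla_{x,t}^ju|\le C_j\Lambda^{4j}W,\qquad|u|+|\nabla u|\ge cW\quad\mbox{in }D'.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x_0\in B$, freeze $\Lambda,d,\tau$ at $x_0$, and put $X=(x-x_0)/d$, $s=\Lambda^3t/d$ and $h=(\Lambda d)^{-1}$. By (\ref{sc}), $hS_0$ is bounded in $C^\infty$ on a fixed ball $\{|X|\le2c_0\}$, and $0\le t\le5\tau$ implies $0\le s\le5\Lambda^{-2\delta}$. Consider
\[
S_t+|\nabla S|^4=0,\qquad S(0)=S_0.
\]
The function $hS$ satisfies the same equation in $(X,s)$. The method of characteristics therefore gives a solution for $|X|\le3c_0/2$, $0\le t\le5\tau$, with $hS$ bounded in $C^\infty_{X,s}$. As $S_0$ is convex, this solution is given by Hopf's formula
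\[
S=\max_{x'\in B}l_{x'},\qquad l_{x'}(x,t)=S_0(x')+\nabla S_0(x')\cdot(x-x')-t|\nabla S_0(x')|^4.
\]
In particular it does not depend on $x_0$, and $0\le S\le S_0$. The maximum is attained at the foot $x'$ of the characteristic through $(x,t)$, where $|x'-x|=o(d)$ and $\nabla S_0(x')=\nabla S(x,t)$. Put $W=e^{Mt-S/2}$. Then $W(0)=|u_0|$ and $\partial_t\log W=M+|\nabla S|^4/2\asymp\Lambda^4$, and (\ref{W}) follows.

Because $\kappa^3=-1$, we have
\[
e^{\kappa S}(\partial_t+\Delta^2)e^{-\kappa S}=\Lambda^4h\,(\partial_s+V_1\cdot\nabla_X+V_0+h\mathcal D).
\]
Here the field $V_1=4|\nabla_X(hS)|^2\nabla_X(hS)$ is real, $\mathcal D$ is a differential operator in $X$, and all coefficients are bounded in $C^\infty$. Solving $n$ transport equations, we obtain an amplitude $\Xi$ on $\{|X|\le c_0,\ 0\le t\le5\tau\}$, bounded in $C^\infty_{X,s}$, with
\[
\Xi|_{t=0}=1,\qquad e^{\kappa S}(\partial_t+\Delta^2)(e^{-\kappa S}\Xi)=O(\Lambda^4h^n)\ \mbox{ in }C^\infty_{X,s}.
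\]

Let $\tau/2<t_0<4\tau$, and let $l=l_{x'}$ touch $S$ at $(x_0,t_0)$. Take $\chi\in C_c^\infty(|X|<c_0)$ equal to $1$ for $|X|\le c_0/2$. Take a smooth $0\le\vartheta\le1$ equal to $0$ for $|X|\le c_0/4$ and to $1$ for $|X|\ge c_0/2$. In $\Omega\times(0,t_0)$ put
\[
f=U-\chi(X)e^{-\kappa S}\Xi,\qquad\Phi=\tfrac12l-\Lambda^\delta\vartheta(X).
\]
Since $l\le S$, both $e^\Phi f(0)$ and $e^\Phi(\partial_t+\Delta^2)f$ are $O(\Lambda^4h^n+\Lambda^4e^{-\Lambda^\delta})$. Since $l_t/2+8|\nabla l/2|^4=0$,
\[
\Phi_t+8|\nabla\Phi|^4+C|\nabla^2\Phi|^2+C|\nabla\Phi||\nabla^3\Phi|\le C\Lambda^{3+\delta}/d\le C/\tau.
\]
Lemma \ref{davies} and Gronwall's inequality give $\|e^\Phi f(t)\|_{L^2}\le C_n\Lambda^4h^n$ for $t\le t_0$.

On the cylinder $|x-x_0|<\Lambda^{-1}$, $0\le t_0-t<\Lambda^{-4}$, we have $e^\Phi\asymp e^{S(x_0,t_0)/2}$. Taking $n$ large, interior estimates show that any given number of derivatives of $f$ at $(x_0,t_0)$ are $O(\Lambda^{-1}e^{-S/2})$. This proves the upper bounds in (\ref{nd}). It also shows that, at $(x_0,t_0)$,
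\[
U=e^{-\kappa S}(1+o(1)),\qquad\nabla U=e^{-\kappa S}\big(-\kappa\nabla S+o(1/d)\big).
\]
If $S_0(x_0)\le1$, then $\re U\ge ce^{-S/2}$. Otherwise $|\nabla S|\ge c/d$, and we use the inequality $|\re\zeta|+|\re(\kappa\zeta)|\ge c|\zeta|$ with $\zeta=e^{-\kappa S}$. In both cases the lower bound in (\ref{nd}) follows.
\end{proof}

\subsection{The initial layer}

Put $\cA=M-\Delta^2$. Let $\cL_z$ be the ordinary differential operator obtained from $\cL$ by replacing $\cA$ with $z\in\mathbb C$, and let $\Gamma=\{|z|>z_0,\ |\arg z|<3\pi/8\}$. In $\Gamma$ we have $\re z\ge|z|/3$.

\begin{lemma}\label{ode}
If $z_0$ is large, there is a solution $Y(t,z)$ of $\cL_zY=0$ on $[0,T]$, holomorphic in $z\in\Gamma$, whose $\theta$ component equals $(-1,2z)$ at $t=0$, and such that
\[
|Y(t,z)|\le C\exp(|z|^{\nu_0/4}-t\re z).
\]
\end{lemma}

\begin{proof}
Put
\[
G=e^{t^2/4}\begin{pmatrix}1&0\\-t&1\end{pmatrix},\qquad V=we^{-t^2/2}\begin{pmatrix}1&t\\t&t^2\end{pmatrix}.
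\]
The substitution $\psi=e^{-zt}(G^\top)^{-1}\Psi$, $\theta=e^{-zt}G\Theta$ turns $\cL_zY=0$ into $\Psi'=-G^\top G\Theta$ and $\Theta'=2z\Theta-V\Psi$. The Volterra system
\[
\Theta(t)=\int_t^Te^{-2z(s-t)}V\Psi\,ds,\qquad\Psi(t)=I+\int_t^TG^\top G\Theta\,ds
\]
has a $2\times2$ matrix solution, holomorphic in $\Gamma$, with $\Theta=O(|z|^{-1})$ and $\Psi=I+O(|z|^{-1})$. We multiply it on the right by $\Psi(0)^{-1}$. The first integral equation is unchanged, and now $\Psi(s)=I-\int_0^sG^\top G\Theta\,dt$. With $\beta'=\beta/(1+\beta)<\nu_0/4$, we claim that
\begin{equation}\label{inv}
|\Theta(0)^{-1}|\le C|z|^Ce^{C|z|^{\beta'}}.
\end{equation}
The lemma then follows by applying the matrix solution to the vector $\Theta(0)^{-1}(-1,2z)^\top$.

Suppose first that $K\beta=0$. Then $w(s)=w(0)+O(s)$ with $w(0)>0$. As $|\Psi(s)-I|\le Cs/|z|$, the $(j,l)$ entry of $\Theta(0)$ is $w(0)(j+l-2)!\,(2z)^{1-j-l}(1+O(|z|^{-1}))$. Hence $\det\Theta(0)\sim w(0)^2(2z)^{-4}$, and (\ref{inv}) holds.

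Suppose next that $K\beta>0$. Put $K_1=2KT^{-1/2}$ and $c_*=\min_{s>0}(2s+K_1s^{-\beta})$. On $(0,T)$ we have $w\le me^{-K_1s^{-\beta}}$. The function $we^{K_1s^{-\beta}}$ is holomorphic and bounded in $\{\re s>0,\ |s|\le T/2\}$ and tends to $m$ at $0$. In the integral
\[
F(z)=\int_0^Te^{-2zs}w(s)e^{-s^2/2}ds
\]
we replace $(0,T/2)$ by a segment of the ray $\arg s=-\arg z/(1+\beta)$ followed by a circular arc. On the ray, $s=z^{-1/(1+\beta)}\sigma$ with $\sigma>0$, and the phase is $z^{\beta'}(2\sigma+K_1\sigma^{-\beta})$. The rest of the contour contributes $O(e^{-c|z|})$. Laplace's method gives constants $c_1,c_2>0$ such that
\[
F(z)\sim c_1z^{-c_2}e^{-c_*z^{\beta'}}\quad\mbox{as }|z|\to\infty,\ \mbox{ uniformly for }|\arg z|\le2\pi/5.
\]
By Cauchy's estimates, $(\log F)''\sim c_*\beta'(1-\beta')z^{\beta'-2}$ and $|F'|+|F''|\le C|F|$ in $\Gamma$. The matrix
\[
\Theta_0=\int_0^Te^{-2zs}V\,ds=\begin{pmatrix}F&-F'/2\\-F'/2&F''/4\end{pmatrix}
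\]
has determinant $F^2(\log F)''/4$. Therefore $|\Theta_0^{-1}|\le C|z|^Ce^{c_*|z|^{\beta'}}$.

On the other hand, with $a=\re z$, we have $|\Psi(s)-I|\le C\int_0^Te^{-2a(s'-s)_+}w(s')ds'$. Consequently
\[
|\Theta(0)-\Theta_0|\le C\int_0^T\!\!\int_0^Te^{-2a\max(s,s')}w(s)w(s')\,dsds'\le C\sup_{s>0}e^{-2as-2K_1s^{-\beta}}=Ce^{-2c_*(a/2)^{\beta'}}.
\]
Since $a\ge|z|/3$, $\beta'<1/4$ and $2\cdot6^{-1/4}>5/4$, this is at most $Ce^{-\frac54c_*|z|^{\beta'}}$. A Neumann series gives (\ref{inv}).
\end{proof}

We now give an approximate meaning to $Y(t,\cA)u_0$.

\begin{lemma}\label{layer}
There is a smooth real function $Z^a=(\psi^a,\theta^a)$ on $B\times[0,T/2]$ with $\theta^a(0)=-(u,-2u_t)|_{t=0}$ and
\[
\sum_{j\le3}|\nabla^jZ^a|\le Ce^{C\Lambda^{\nu_0}-ct\Lambda^4}|u_0|,\qquad|\cL Z^a|\le Ce^{-\Lambda^{\nu+\delta}}|u_0|.
\]
\end{lemma}

\begin{proof}
Put $z(x)=M+\kappa|\nabla S_0(x)|^4$. Then $|z(x)|\asymp\Lambda^4$ and $0\le\arg z(x)\le\pi/3$. Fix $\varepsilon>0$ so small that the disc $|z-z(x)|\le8\varepsilon\Lambda^4$ lies in $\Gamma$ and $|z|\asymp\Lambda^4$ on it. We claim that every polynomial $\Pi$ of degree $O(\Lambda(x)^{\nu+\delta})$ satisfies
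\begin{equation}\label{poly}
|\nabla^j\Pi(\cA)u_0(x)|\le C\Lambda^j|u_0(x)|\max_{|z-z(x)|\le\varepsilon\Lambda^4}|\Pi(z)|,\qquad j\le3.
\end{equation}

Freeze $x$, and let $\zeta=-\kappa\nabla S_0(x)$ and $f(\xi)=e^{-\zeta\cdot\xi}u_0(x+\xi)/u_0(x)$. This function is holomorphic for $\xi\in\mathbb C^N$, $|\xi|\le cd$, and $|f(\xi)|\le e^{C\Lambda|\xi|^2/d}$ there. The operator $\mathcal Q=e^{-\zeta\cdot\xi}(\cA-z(x))e^{\zeta\cdot\xi}$ has constant coefficients and no term of order zero. Its terms of order $j$ have coefficients $O(\Lambda^{4-j})$. Hence, for a large constant $L$, Cauchy's estimates give
\[
\sup_{|\xi|\le r}|\mathcal Q\tilde f|\le\frac{\varepsilon\Lambda^4}4\sup_{|\xi|\le r+L/\Lambda}|\tilde f|
\]
for all holomorphic $\tilde f$. For $n=O(\Lambda^{\nu+\delta})=o(\Lambda d)$, iteration yields
\[
\sup_{|\xi|\le L/\Lambda}|\mathcal Q^nf|\le\Big(\frac{\varepsilon\Lambda^4}4\Big)^n\exp\Big(\frac{CL^2(n+1)^2}{\Lambda d}\Big)\le2\Big(\frac{\varepsilon\Lambda^4}2\Big)^n.
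\]
Expanding $\Pi$ in powers of $z-z(x)$ proves (\ref{poly}).

Cover $B$ by balls $B_l$ with centers $x_l$, radii $c'd(x_l)$ and bounded overlap. Take $c'$ so small that $|z(x)-z(x_l)|\le\varepsilon\Lambda(x)^4$ on $B_l$. Let $(\chi_l)$ be a subordinate partition of unity with $|\nabla^j\chi_l|\le C_jd^{-j}$. Let $Y_l(t,\cdot)$ be the Taylor polynomial of $Y(t,\cdot)$ at $z(x_l)$ of degree $n_l=\lceil2\sup_{B_l}\Lambda^{\nu+\delta}\rceil$. For $x\in B_l$ and $|z-z(x)|\le\varepsilon\Lambda^4$, Cauchy's estimates on the disc $|z-z(x_l)|\le6\varepsilon\Lambda^4$ give
\begin{equation}\label{tay}
|Y-Y_l|+\Lambda^{-4}|\partial_t(Y-Y_l)|\le C3^{-n_l}e^{C\Lambda^{\nu_0}-ct\Lambda^4}.
\end{equation}

Define $Z^a=\re\sum_l\chi_lY_l(t,\cA)u_0$. The initial condition holds exactly, because $(-1,2z)$ is its own Taylor polynomial and $u_t(0)=\cA u(0)$. The first estimate follows from (\ref{poly}), (\ref{tay}) and Lemma \ref{ode}. In $B_{l'}$ we have
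\[
\cL Z^a=\re\sum_l\Big\{\chi_l(\cL_zY_l)(t,\cA)u_0+[\Delta^2,\chi_l](Y_l-Y_{l'})(t,\cA)u_0\Big\}.
\]
Since $\cL_zY_l=\cL_z(Y_l-Y)$, the second estimate also follows from (\ref{poly}) and (\ref{tay}).
\end{proof}

\subsection{Solvability near the initial time}

For a constant $H\ge1$, put
\[
\phi=-\tfrac12S_0+H\Lambda^\nu\big((1+t/\tau)^2-36\big).
\]
Then $e^{-36H\Lambda^\nu}|u_0|\le e^\phi\le|u_0|$ in $D_5$.

\begin{lemma}\label{solv}
One can fix $H$ so that, for large $M$, there is a linear operator $\cT$ with
\[
\|e^{-\phi}\cT E\|_{L^2(D_5)}\le\|e^{-\phi}E\|_{L^2(D_5)}
\]
such that $Z=\cT E$ is a weak solution of $\cL Z=E$ in $D_5$ with $\theta(0)=0$.
\end{lemma}

\begin{proof}
Here a weak solution is one for which $\int Z\cdot\cL^\top(f,\varphi)=\int E\cdot(f,\varphi)$ for all $f\in C_c^\infty(D_5)^2$ and $\varphi\in C_c^\infty(D_5\cup(B\times\{0\}))^2$. By the Riesz theorem, it suffices to prove that $\|e^\phi(f,\varphi)\|\le\|e^\phi\cL^\top(f,\varphi)\|$. Now $\cL^\top(f,\varphi)=(Pf,P^*\varphi)+O(|f|+|\varphi|)$, uniformly in $M$. So we only need the scalar estimates
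\begin{equation}\label{two}
M\|e^\phi\varphi\|^2\le\|e^\phi P^*\varphi\|^2,\qquad M\|e^\phi f\|^2\le\|e^\phi Pf\|^2.
\end{equation}

For $M\ge M(H)$ we have $|\nabla^j\phi|\le C_j\Lambda d^{1-j}$ with $C_j$ independent of $H$. Also
\[
\phi_t=2H\Lambda^4(1+t/\tau),\qquad\phi_{tt}=2H\Lambda^4/\tau.
\]
Lemma \ref{davies} gives $\int e^{2\phi}\varphi P^*\varphi\ge\int(2H-C)\Lambda^4e^{2\phi}\varphi^2$, since the boundary term at $t=0$ is nonnegative. Fixing $H$ large, we obtain the first estimate in (\ref{two}).

For the second, write $e^\phi Pe^{-\phi}=\partial_t+\cR+\cS$, where $\cR$ and $\cS$ are the skew and symmetric parts of $e^\phi\Delta^2e^{-\phi}-\phi_t-M-t/2$. With $v=e^\phi f$,
\[
\|e^\phi Pf\|^2\ge\|\cS v\|^2+([\cS,\partial_t+\cR]v,v).
\]
Let $\mathrm{Op}^n$ denote the operators $\sum_{j\le n}c_j\cdot\nabla^j$ with $|\nabla^lc_j|\le C_l\Lambda^{n-j}d^{-l}$. Then $\cR,\cS\in\mathrm{Op}^4$. Each term of $[\cS,\cR]$ contains a differentiated coefficient, so $[\cS,\cR]\in d^{-1}\mathrm{Op}^7$. Since $|\nabla^l\phi_t|\le C_l\Lambda^4d^{-l}$, we also have $[\cS,\partial_t]-\phi_{tt}\in d^{-1}\mathrm{Op}^7$.

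The principal part of $\cS$ is $\Delta^2$. Integrating by parts and using interior elliptic estimates on balls of radius $1/\Lambda$, we get
\[
|(([\cS,\partial_t+\cR]-\phi_{tt})v,v)|\le C\int\frac1{\Lambda d}\sum_{j\le4}\Lambda^{8-2j}|\nabla^jv|^2\le C\int\Big(\frac{|\cS v|^2}{\Lambda d}+\frac{\Lambda^7}dv^2\Big).
\]
By (\ref{sc}), $(\Lambda d)^{-1}=o(1)$ and $\Lambda^7/d\le\Lambda^{-2\delta}\Lambda^4/\tau$. Hence $\|e^\phi Pf\|^2\ge\int\Lambda^4\tau^{-1}v^2\ge M\|v\|^2$.
\end{proof}

\subsection{Absorption of the error into the coefficients}

Let $\chi=\chi_0(t/\tau(x))$, where $\chi_0$ is smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. In $D_4$ put
\[
r=\min\{\Lambda^{-5},4\tau-t\},\qquad\varpi=r^nW\exp\big(-H'\Lambda^4(2\tau-t)_+\big).
\]
The integer $n$ will be chosen below. By (\ref{W}), we can fix $H'$, independently of $n$, so that $\varpi\le e^\phi$ in $D_1$. Let $\cX$ be the Banach space of measurable functions $E:D_4\to\mathbb R^4$ with norm $\|E\|_\cX=\|E/\varpi\|_{L^\infty}$. We extend such functions by zero. Observe that
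\begin{equation}\label{gap}
r=\Lambda^{-5}\ \mbox{ and }\ \varpi\ge e^{-C\Lambda^\nu}|u_0|\ \mbox{ in }D_3,\qquad|u_0|\le e^{-c\Lambda^\nu}W\ \mbox{ in }D'.
\end{equation}

\begin{lemma}\label{lin}
There is an integer $q=q(N,k)$ with the following property. For each $n\ge q$ and large $M$, there is a linear map $E\mapsto(\tilde Z,b,\tilde E)$ on $\cX$ such that
\[
\cL\tilde Z+\cB(b)\cJ u=E+\tilde E\ \mbox{ in }B\times(0,T),\qquad\tilde\theta(0)=0,\qquad\|\tilde E\|_\cX\le\tfrac14\|E\|_\cX.
\]
The function $\tilde Z$ vanishes outside $D_4$, and $\tilde Z/u_0\in L^2(D_{1/2})$. The function $b$ is smooth in $D_4$ and vanishes unless $3\tau/4<t<4\tau$. In $D'$,
\begin{equation}\label{bds}
|\tilde Z|\le Cr^{n-q}W\|E\|_\cX,\qquad\sum_{j\le k}|\nabla_{x,t}^jb|\le Cr^{-q}\frac\varpi W\|E\|_\cX.
\end{equation}
\end{lemma}

\begin{proof}
Write $E=E'+E''$, where $E'$ is the restriction of $E$ to $D_1$. We treat the two parts separately and add the results.

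For $E'$ we take $\tilde Z=\chi\cT E'$, $b=0$ and $\tilde E=[\cL,\chi]\cT E'$. We have $|E'|\le|u_0|\|E\|_\cX$ and, by Lemma \ref{solv}, $\|\cT E'/u_0\|_{L^2(D_5)}\le C\|E\|_\cX$. On parabolic cylinders of radius $1/\Lambda$, the function $|u_0|$ is comparable to a constant. Interior regularity on these cylinders therefore gives
\[
\sum_{j\le3}|\nabla^j\cT E'|\le C\Lambda^C|u_0|\|E\|_\cX\quad\mbox{in }D'.
\]
The commutator is supported in $\{2\tau\le t\le3\tau\}$, where $\varpi=\Lambda^{-5n}W$. By (\ref{gap}), its norm is $o(1)\|E\|_\cX$, and (\ref{bds}) holds.

We turn to $E''$. The function $r$ has Lipschitz constant at most $2$. So we can cover $\{\tau\le t<4\tau\}$ by Euclidean balls $Q_l\subset\mathbb R^{N+1}$, with centers $(x_l,t_l)$ in this set and radii $r_l=r(x_l,t_l)/100$, such that the balls $3Q_l$ have bounded overlap. They lie in $\{3\tau/4<t<4\tau\}$, and $r,W,\varpi$ are comparable to constants on each of them. Split $E''=\sum_lE_l$ by restricting it to disjoint measurable subsets of the $Q_l$.

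First, we replace $E_l$ by a smooth function. The fundamental solutions of $\pm\partial_t+\Delta^2$ are bounded in $L^1(\mathbb R^N)$, uniformly in $t$. They are smooth away from the origin, and each derivative blows up at most like a power of the distance to it. Truncate them smoothly to the ball of radius $r_l$. Convolve the first two components of $E_l$ with the backward kernel and the last two with the forward kernel. The result $Z_l$ satisfies $|Z_l|\le Cr_l\|E_l\|_\infty$ and
\[
\cL Z_l=E_l+\tilde E_l-F_l,\qquad F_l\in C_c^\infty(3Q_l)^4,\qquad\|F_l\|_{C^j}\le C_jr_l^{-q_j}\|E_l\|_\infty,
\]
with $q_j=q_j(N)$. The term $\tilde E_l$ comes from the zero order part of $\cL$. Thus $|\tilde E_l|\le CMr_l\|E_l\|_\infty\le CM^{-1/4}\|E_l\|_\infty$.

Next, we solve $\cL Z+\cB(b)\cJ u=F_l$ exactly, without enlarging the support. Put $v=u/W(x_l,t_l)$. By (\ref{nd}), $|\nabla_{x,t}^jv|\le C_jr_l^{-j}$ and $|\nabla v|^4+v^4\ge c$ on $3Q_l$. For $j\ge0$ and smooth $f$, the Leibniz rule gives
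\[
v^jf=\cL\Big(\frac{j!}{(j+4)!}\,\frac{v^{j+4}f}{|\nabla v|^4+v^4}\Big)+v^{j+1}\mathcal D_jf,
\]
where $\mathcal D_j$ is a linear differential operator with smooth coefficients. Using this for $j=0,\dots,8$, we are left with a right side $(f_1,f_2,f_3,f_4)$ which is a smooth multiple of $v^9$. Since $\cB(b)\cJ u=u\,(b_2,0,b_1,b_2)$, a solution for this right side is
\[
\psi=0,\quad\theta_2=-f_2,\quad\theta_1=\frac{f_4+Pf_2-f_1}2,\quad b_2=\frac{f_1+\theta_1}u,\quad b_1=\frac{f_3-P\theta_1}u.
\]
The quotients are smooth, because $\theta_1$ is a multiple of $v^5$ and $P\theta_1$ is a multiple of $v$.

Altogether, $Z$ and $W(x_l,t_l)b$ are obtained from $F_l$ by linear differential operators of fixed order. Recall that $M\le r_l^{-1}$ and that $w$ is smooth on $[0,T/2]$. Hence the coefficients of these operators and their first $k$ derivatives are bounded by a constant times a fixed power of $r_l^{-1}$. For some $q=q(N,k)$, this gives
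\[
|Z|+W(x_l,t_l)\|b\|_{C^k}\le Cr_l^{-q}\|E_l\|_\infty.
\]
Finally, we sum over $l$. The series converge in $L^1_{\rm loc}(B\times(0,T))$ because $n\ge q$, and the stated bounds follow from the bounded overlap.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pneg}]
Take $n=2q+2$ and $E_0=\cL(\chi Z^a)=\chi\cL Z^a+[\cL,\chi]Z^a$. Since $\nu_0<\nu$, Lemma \ref{layer} and (\ref{gap}) give
\[
\|E_0\|_\cX=o(1),\qquad|\chi Z^a|\le Cr^nW\ \mbox{ in }D'.
\]
For $E\in\cX$, let $(\tilde Z,b,\tilde E)$ be given by Lemma \ref{lin}, and put $Z=\cJ u+\chi Z^a+\tilde Z$. Then $\theta(0)=0$. By (\ref{J}), the equation $\cL Z+\cB(b)Z=0$ holds in $B\times(0,T)$ as soon as
\begin{equation}\label{fix}
E=-E_0-\tilde E-\cB(b)(\chi Z^a+\tilde Z).
\end{equation}
The last term is the sum of a linear and a quadratic expression in $E$. By (\ref{bds}), the corresponding linear and bilinear maps into $\cX$ have norms at most $C\sup r^{n-2q}=o(1)$. So the right side of (\ref{fix}) is a contraction of the unit ball of $\cX$, and (\ref{fix}) has a solution.

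For this solution, $\sum_{j\le k}|\nabla^j_{x,t}b|\le Cr^2$. Moreover, $r$ is at most twice the distance to the closure of $\{t=4\tau\}$, which contains $\partial B\times\{0\}$. Hence $b$, extended by zero, belongs to $C^k(\overline Q)^2$ and has norm $O(M^{-5/2})$.

It remains to pass across $\partial B$. In $D_4$, both $W$ and $|Z^a|$ are at most $Ce^{C\Lambda^\nu-S_0/2}$. For fixed $M$ we have $S_0\sim\Lambda d\ge\Lambda^{\nu+2\delta}$ as $d\to0$. Therefore $d^{-4}(\chi Z^a+\tilde Z)\in L^2(D_4)$. In the weak equation for $\chi Z^a+\tilde Z$, multiply an arbitrary test function by $1-\chi_0(d/\varepsilon)$ and let $\varepsilon\to0$. The commutator terms tend to zero. Thus the extension of $\chi Z^a+\tilde Z$ by zero satisfies its equation and its initial condition in all of $Q$.

This extension is supported in $\overline B\times[0,T/2]$, and its components solve forward or backward equations with $L^2$ data. So it is continuous on $[0,T]$ with values in $L^2(\Omega)^4$. Outside $\overline{D_4}$ we have $Z=\cJ u$, whence $\psi_1=0$ there and $\psi_2(T)=u(T)\neq0$. This proves (\ref{goal}).
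\end{proof}

\section{Carleman estimate and unique continuation}

From now on $\beta>1/3$, and the notation of Section 4 is released. The global Carleman estimate of \cite{GK} has the time exponent $1/2$. To get below it, we prove a local estimate whose weight is very flat in time at its maximum.

Given $R>0$, put $\eta(x)=x_1+(200x_1^2-|x|^2)/R$. Choose $\varrho>0$ so small that, in $B_\varrho=\{|x|<\varrho\}$,
\begin{equation}\label{eta}
|\eta|\le\frac12,\quad\partial_1\eta\ge\frac12,\quad|\nabla\eta|\le2,\qquad\eta\le-\frac{|x|^2}{8R}\ \mbox{ whenever }x_1\le\frac{3|x|^2}{4R}.
\end{equation}
Fix an odd integer $n$ with $\beta(3-\frac1{2n})>1$.

\begin{proposition}\label{carl}
Let $\varepsilon>0$, $s=\varepsilon\ell^{-\beta}$ and $\phi=s\eta(x)-s\big(2(t-2\ell)/\ell\big)^{2n}$. There is $C>0$ such that, for all small $\ell>0$,
\[
s^6\|e^\phi f\|^2\le C\|e^\phi(-f_t+\Delta^2f)\|^2,\qquad\forall f\in C_c^\infty(B_\varrho\times(\ell,3\ell)).
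\]
\end{proposition}

\begin{proof}
First, let $f\in C_c^\infty(B_\varrho;\mathbb C)$ and $\zeta\in\mathbb C$ with $|\re\zeta|\le|\im\zeta|+s^2$. Put $v=e^{s\eta}f$ and $F=e^{s\eta}(\Delta+\zeta)f$. The commutator of the symmetric and skew parts of the conjugated operator does not depend on $\zeta$. It gives
\[
\|F\|^2\ge4s\int\nabla^2\eta(\nabla v,\nabla\bar v)+4s^3\int\nabla^2\eta(\nabla\eta,\nabla\eta)|v|^2\ge\frac{368s^3\|v\|^2-8s\|\nabla v\|^2}R.
\]
The real and imaginary parts of $(F,v)$ give
\[
\|\nabla v\|^2\le(4s^2+\re\zeta)\|v\|^2+\|F\|\|v\|,\qquad|\im\zeta|\|v\|^2\le4s\|\nabla v\|\|v\|+\|F\|\|v\|.
\]
Hence $\|\nabla v\|^2\le26s^2\|v\|^2+4\|F\|\|v\|$, and so $s^3\|v\|^2\le C\|F\|^2$ for large $s$.

Next, let $|\re z|\le s^4$ and $\zeta^2=-z$. Then both $\pm\zeta$ are admissible above, and $\Delta^2+z=(\Delta+\zeta)(\Delta-\zeta)$. It follows that $s^3\|e^{s\eta}(\Delta\pm\zeta)f\|^2\le C\|e^{s\eta}(\Delta^2+z)f\|^2$. We apply the second order estimate once more, and we also take the difference of the two functions $(\Delta\pm\zeta)f$. This gives
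\[
(s^6+s^3|z|)\|e^{s\eta}f\|^2\le C\|e^{s\eta}(\Delta^2+z)f\|^2.
\]
By the Fourier transform in $t$, for real $a$ with $|a|\le s^4$ and $f\in C_c^\infty(B_\varrho\times\mathbb R)$,
\begin{equation}\label{aff}
(s^6+s^3|a|)\|e^{s\eta+at}f\|^2\le C\|e^{s\eta+at}(-f_t+\Delta^2f)\|^2.
\end{equation}

Finally, put $t_*=\frac\ell2s^{-1/(2n)}$ and $\sigma=(t-2\ell)/t_*$, so that $\phi=s\eta-\sigma^{2n}$. By the choice of $n$, $s^3t_*\to\infty$ as $\ell\to0$. Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$, and let $\chi_j(t)=\chi(\sigma+\sigma^n-j)$. Whenever $\operatorname{supp}\chi_j$ meets $[\ell,3\ell]$, pick a point of the intersection, and let $\sigma_j$ and $a_j$ be the values of $\sigma$ and $\phi_t$ there.

On $\operatorname{supp}\chi_j$ we have $|\sigma-\sigma_j|\le C(1+|\sigma_j|)^{1-n}$. Thus $\phi-s\eta-a_jt$ has bounded oscillation there, uniformly in $j$ and $\ell$. Also $|a_j|=2nt_*^{-1}|\sigma_j|^{2n-1}\le Cs/\ell\le s^4$, and
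\[
|\chi_j'|^2\le Ct_*^{-2}(1+|\sigma_j|)^{2n-2}\le\frac C{s^3t_*}(s^6+s^3|a_j|).
\]
We apply (\ref{aff}) to $\chi_jf$ with $a=a_j$, replace the weight by $e^\phi$, and sum over $j$. The last inequality holds with $a_{j\pm1}$ in place of $a_j$ as well. So the terms containing $\chi_j'$ are absorbed for small $\ell$.
\end{proof}

\begin{proposition}\label{uc}
Assume that $\beta>1/3$, $K>0$ and (\ref{sign}) holds. A solution of the adjoint system with $\psi_1=0$ in $\omega\times(0,T)$ vanishes identically.
\end{proposition}

\begin{proof}
Call a function \emph{flat} on an open set $O$ if its norm in $L^2(O\times(0,\ell))$ is $O(e^{-c\ell^{-\beta}})$ as $\ell\to0$, for some $c>0$. By (\ref{rho}) and the energy estimate, $\gamma^1$ and $\gamma^2$ are flat on $\Omega$. So is the right side of (\ref{psi}).

Let $G$ be the open set of points having a neighborhood on which $\psi$ is flat. By interpolation with $L^2(0,T/2;H^4)$, the space derivatives of $\psi$ up to order three are also locally flat in $G$. The first equation in (\ref{psi}) shows that $a_{21}\psi_2$ is flat on $\omega$. Hence $\omega_0\subset G$.

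Suppose that $G\ne\Omega$. Then some open ball contained in $G$ has a boundary point in $\Omega\setminus G$. Choose coordinates in which this point is $0$ and the ball is $\{x_1>|x|^2/(2R)\}$. Take $\varrho$ as in (\ref{eta}), with $B_\varrho\subset\Omega$. Let $\chi_1\in C_c^\infty(B_\varrho)$ equal $1$ on $B_{\varrho/2}$. Let $\chi_2\in C_c^\infty(\ell,3\ell)$ equal $1$ for $|t-2\ell|\le\ell/2$, with $|\chi_2'|\le C/\ell$.

We apply Proposition \ref{carl} to $\chi_1\chi_2\psi$ and absorb the term $A^\top\psi$. There is $c_1>0$, independent of $\varepsilon$ and $\ell$, such that $\phi\le-c_1s$ on the support of $\chi_2'$ and on the part of $\operatorname{supp}\nabla\chi_1$ where $x_1\le3|x|^2/(4R)$. The rest of $\operatorname{supp}\nabla\chi_1$ lies in a compact subset of $G$. Since $\phi\le s$, we obtain
\[
\|e^\phi\chi_1\chi_2\psi\|\le C\ell^{-1}e^{-c_1s}+Ce^{s-c\ell^{-\beta}}\le C\ell^{-1}e^{-c_1s},
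\]
provided that $\varepsilon$ is fixed small enough.

For some $\varepsilon'>0$ we have $\phi\ge-c_1s/2$ and $\chi_1\chi_2=1$ on $\{|x|<\varepsilon',\ |t-2\ell|<\varepsilon'\ell\}$. So the $L^2$ norm of $\psi$ on this set is $O(e^{-c'\ell^{-\beta}})$. Summing over a geometric sequence of values of $\ell$, we get $0\in G$, a contradiction.

Therefore $G=\Omega$. By continuity in time, $\psi(0)=0$, and Lemma \ref{cauchy} applies.
\end{proof}

\section{Observability of the coupled system}

We use the estimate of Guerrero and Kassab \cite{GK} (see also \cite[Lemma 4.1]{LZ}), with its parameter $\lambda$ fixed.

\begin{lemma}\label{gk}
Let $\omega'\subset\Omega$ be nonempty and open. There are a positive function $\sigma_0\in C^4(\overline\Omega)$ and a constant $C_0\ge1$, depending only on $\Omega$ and $\omega'$, with the following property. Let $\ell>0$, $s\ge C_0(\ell^{1/2}+\ell)$ and $\xi=s/\sqrt{t(\ell-t)}$. If $-f_t+\Delta^2f=F\in L^2(\Omega\times(0,\ell))$, $f=\Delta f=0$ on $\partial\Omega\times(0,\ell)$ and $f(\ell)\in L^2(\Omega)$, then
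\begin{align*}
I(f)&:=\int_{\Omega\times(0,\ell)}e^{-2\xi\sigma_0}\big[\xi^6f^2+\xi^4|\nabla f|^2+\xi^2|\nabla^2f|^2+\xi|\nabla\Delta f|^2+\xi^{-1}(f_t^2+|\Delta^2f|^2)\big]\\
&\le C_0\int_{\omega'\times(0,\ell)}e^{-2\xi\sigma_0}\xi^7f^2+C_0\int_{\Omega\times(0,\ell)}e^{-2\xi\sigma_0}F^2.
\end{align*}
\end{lemma}

\begin{lemma}\label{costl}
Assume (\ref{sign}). There are $K_0=K_0(\Omega,\omega_0)$ and $C>0$ such that every solution of $-\psi_t+\Delta^2\psi+A^\top\psi=F$ in $Q$, with $\psi(T)\in L^2(\Omega)^2$, satisfies
\[
\|\psi(t)\|_{L^2(\Omega)}\le Ce^{K_0/\sqrt{T-t}}\big(\|\psi_1\|_{L^2(\omega\times(0,T))}+\|F\|_{L^2(Q)}\big),\qquad0\le t<T.
\]
\end{lemma}

\begin{proof}
Subtracting the solution with zero final value, we may suppose that $F=0$. Translate $(t,T)$ to $(0,\ell)$ and fix $\omega'\Subset\omega_0$. Apply Lemma \ref{gk} to $\psi_1$ and $\psi_2$ with $s=C_0\ell^{1/2}+C_A\ell$. If $C_A$ is large in terms of $\|A\|_\infty$, the zero order terms are absorbed.

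The local term in $\psi_2$ is removed as in \cite[Section 4]{LZ}. Let $0\le\chi\in C_c^\infty(\omega_0)$ equal $1$ on $\omega'$, and put $\vartheta=\chi\xi^7e^{-2\xi\sigma_0}$. By (\ref{sign}), the equation for $\psi_1$ and the bound $|\xi_t|\le\xi^3$,
\[
a_0\int\vartheta\psi_2^2\le\Big|\int\psi_1(\partial_t+\Delta^2+a_{11})(\vartheta\psi_2)\Big|\le CI(\psi_2)^{1/2}\Big(\int_{\omega_0\times(0,\ell)}e^{-2\xi\sigma_0}\xi^{16}\psi_1^2\Big)^{1/2}.
\]
Hence $I(\psi_1)+I(\psi_2)\le C\|\psi_1\|^2_{L^2(\omega_0\times(0,\ell))}$. On $(\ell/4,3\ell/4)$ we have $1\le\xi\le3(C_0\ell^{-1/2}+C_A)$. The energy estimate now gives the result, and $C_A$ affects only the constant $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pobs}]
Lemma \ref{costl} and the energy estimate for (\ref{gam}) give
\begin{equation}\label{pre}
\|\psi(t)\|_{L^2(\Omega)}\le Ce^{K_0/\sqrt{T-t}}\Big(\|\psi_1\|_{L^2(\omega\times(0,T))}+\sum_i\|\hat v_i\|_{H_i}\Big).
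\end{equation}
It therefore suffices to estimate $\sum_i\|\hat v_i\|_{H_i}$. Suppose that this sum equals $1$ along a sequence of solutions $(\psi^j,\hat v_1^j,\hat v_2^j)$ for which the right side of (\ref{obs}) tends to $0$.

By (\ref{pre}) and parabolic regularity, $\psi^j$ is bounded in $L^2(0,T';H^4)\cap H^1(0,T';L^2)$ for each $T'<T$. A subsequence thus converges to some $\psi$ in every $L^2(\Omega\times(0,T'))$. Since $K\ge K_0T^\beta$, we have $\rho\ge e^{K_0/\sqrt{T-t}}$. So $\rho^{-1}\psi^j$ is bounded in $L^\infty(0,T;L^2)$, and hence converges in $L^2(Q)$.

It follows that $\hat v_i^j\to\hat v_i=-\mu_i^{-1}\rho^{-1}\psi_1$ strongly in $H_i$. The limit solves the adjoint system, and $\psi_1=0$ in $\omega\times(0,T)$. By Proposition \ref{uc}, $\psi=0$. This contradicts $\sum_i\|\hat v_i\|_{H_i}=1$.
\end{proof}

\begin{remark}\label{large}
Assume (\ref{sign}), and let $\beta\ge0$ be arbitrary and $K\ge K_0T^\beta$. Then (\ref{pre}) bounds $\|\rho^{-1}\psi_1\|_{L^2(Q)}$ with a constant independent of $\mu_1,\mu_2$. Since $\mu_i\|\hat v_i\|\le\|\mu_i\hat v_i+\rho^{-1}\psi_1\|+\|\rho^{-1}\psi_1\|$, the inequality (\ref{obs}) holds once $\mu_1,\mu_2$ are large in terms of $A$ and the other data. Theorem \ref{t2} removes this largeness condition for $\beta>1/3$, and Theorem \ref{t1} shows that it cannot be removed for $\beta<1/3$.
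\end{remark}

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, Comm. Pure Appl. Math. 20 (1967), 207--229.

\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero and M. C. Santos, New results on the Stackelberg-Nash exact control of linear parabolic equations, Systems Control Lett. 104 (2017), 78--85.

\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg-Nash exact controllability for linear and semilinear parabolic equations, ESAIM Control Optim. Calc. Var. 21 (2015), 835--856.

\bibitem{BD} G. Barbatis and E. B. Davies, Sharp bounds on heat kernels of higher order uniformly elliptic operators, J. Operator Theory 36 (1996), 179--198.

\bibitem{CL} J.-M. Coron and P. Lissy, Local null controllability of the three-dimensional Navier-Stokes system with a distributed control having two vanishing components, Invent. Math. 198 (2014), 833--880.

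\bibitem{DL} M. Duprez and P. Lissy, Positive and negative results on the internal controllability of parabolic equations coupled by zero and first order terms, arXiv:1701.05318.

\bibitem{EO} A. Elgrou and O. Oukdach, Multi-objective and hierarchical control for coupled stochastic parabolic systems, arXiv:2501.12533.

\bibitem{GK} S. Guerrero and K. Kassab, Carleman estimate and null controllability of a fourth order parabolic equation in dimension $N\ge2$, J. Math. Pures Appl. 121 (2019), 135--161.

\bibitem{HTP} V. Hern\'andez-Santamar\'{\i}a, L. de Teresa and A. Poznyak, Hierarchic control for a coupled parabolic system, Port. Math. 73 (2016), 115--137.

\bibitem{HTP2} V. Hern\'andez-Santamar\'{\i}a, L. de Teresa and A. Poznyak, Corrigendum and addendum to ``Hierarchic control for a coupled parabolic system'', Port. Math. 74 (2017).

\bibitem{LZ} Y. Li and M. Zhang, Hierarchic control for the coupled fourth order parabolic equations, arXiv:2401.10551.

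\bibitem{Lions} J.-L. Lions, Hierarchic control, Proc. Indian Acad. Sci. Math. Sci. 104 (1994), 295--304.

\bibitem{Mesh} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, Math. USSR-Sb. 72 (1992), 343--361.

\bibitem{Plis} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, Bull. Acad. Polon. Sci. 11 (1963), 95--100.

\bibitem{YL} B. You and F. Li, Hierarchical exact controllability of the fourth order parabolic equations, arXiv:2211.00428.

\end{thebibliography}

\end{document}
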